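# An Approximation Scheme for Fixed Rank Factorization of Matrices Observed on a Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares approximation of a partially observed matrix by a matrix of rank at most $r$, when each column is observed on an interval of rows, as feature tracks in a video are. If no interval lies strictly inside another, the observed entries form a band. For bands, and for fixed $r$ and $\varepsilon$, we show how to reach the global optimum up to a factor $1+\varepsilon$, plus $\delta$ times the squared norm of the data, in time polynomial in the input size and $1/\delta$. The rank is not increased, and nothing is assumed about noise or conditioning. We also show that approximation within any polynomial factor is NP-hard for general intervals at every fixed $r\ge3$, and for bands when $r$ is part of the input.

## 1 Introduction

Rigid and non-rigid structure from motion can both be phrased as fitting a low rank matrix to tracked image points [1, 2]. With complete data the fit is given by the singular value decomposition (SVD) [3]. In a video, however, points enter and leave the view, and one has to solve

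$$\mathrm{opt}=\inf_{\operatorname{rank}(X)\le r}\|W\odot(X-M)\|_F^2, \tag{1}$$

where $M\in\mathbb R^{m\times n}$ and the binary matrix $W$ marks the observed entries. Typically column $j$ is observed on an interval of rows $I_j=[a_j,b_j]$, called its *track*. We then call $W$ an *interval pattern*. It is a *band* if no track lies strictly inside another, that is, if $a_i<a_j\le b_j<b_i$ never occurs. Examples are tracks of equal length, tracks that all start in the first frame, and overlapping blocks along the diagonal. The width of a band is unrestricted and may vary.

Local methods for (1), such as [4], depend on their starting point, and the theory for the nuclear norm [5] concerns random patterns. For structured patterns, Larsson et al. [6] and Larsson and Olsson [7] minimize a sum of convex envelopes over fully observed blocks and then extend the solution. This works well in experiments, but comes with no bound on the distance to opt. Recovery guarantees for chains of blocks [8, 9] require small noise and well conditioned overlaps.

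For arbitrary patterns, both structure from motion and (1) are NP-hard [10, 11]. The $(1+\varepsilon)$-approximations of [12, 13] take time exponential in the rank of $W$, which for a band can be $\min(m,n)$. The method of [14] covers tracks with a common start, but multiplies the rank by a polylogarithmic factor and has an additive error of at least $\varepsilon\|W\odot M\|_F^2$. To our knowledge it has been open whether (1) can be solved to near global optimality on the patterns that motivate [6, 7]. Our main contribution is the following answer.

**Theorem 1.** *Let $W$ be a band, $M$ rational and $0<\varepsilon,\delta\le 1/2$. A deterministic algorithm finds $X$ with $\operatorname{rank}(X)\le r$ and*

$$\|W\odot(X-M)\|_F^2\le(1+\varepsilon)\,\mathrm{opt}+\delta\,\|W\odot M\|_F^2 \tag{2}$$

*in time $(mn/(\varepsilon\delta))^{O(r^3/\varepsilon^6)}$ times a polynomial in the input length.*

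The additive term can be removed for noisy quantized data. Suppose that $M$ has integer entries bounded by $B$, and that some fully observed submatrix of order $r+1$ is nonsingular. Its determinant has modulus at least one, so $\mathrm{opt}\ge((r+1)B)^{-2r}$. Theorem 1 then gives a pure factor $1+\varepsilon$ in time polynomial in $m$, $n$ and $B$, for fixed $r$ and $\varepsilon$.

Neither the band structure nor the fixed rank can simply be dropped.

**Theorem 2.** *Fix $\kappa>1$. For integer matrices $M$ with entries bounded by a polynomial in $mn$, it is NP-hard to distinguish $\mathrm{opt}\le16mn$ from $\mathrm{opt}\ge(16mn)^\kappa$ in each of the following cases:*

*(a) $W$ is an interval pattern and $r\ge3$ is fixed;*

*(b) $W$ is a band with ten distinct tracks and $r$ is part of the input.*

Taking $\delta=\|W\odot M\|_F^{-2}$ shows that in these cases (2) cannot be achieved in time polynomial in $mn/\delta$ unless P = NP, even with a polynomial factor in place of $1+\varepsilon$.

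The closest earlier technique is that of Cedillo Vayson de Pradenne and Cotler [15] for matrix product states. They compress the target by shrinking singular values, as in Frequent Directions [16], and then apply dynamic programming, as in [17, 18]. Section 2 adapts their compression to missing data. A band presents two further obstacles. The factors of a good solution may vary exponentially along one track, so they cannot be put on a grid. Moreover, every track couples two distant rows, so the objective is not a chain. Section 3 removes both obstacles, and each time the band property is essential.

The exponent in Theorem 1 is far too large for practical use. We leave open whether the dependence on $1/\delta$ can be made logarithmic, and whether Theorem 2(a) holds for $r\le2$.

**Notation.** We write $\langle X,Y\rangle_W=\sum_{t,j}W_{tj}X_{tj}Y_{tj}$ and $\|X\|_W^2=\langle X,X\rangle_W$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. In Sections 2–4, $W$ is a band whose columns are sorted so that $a_j$ and $b_j$ are both non-decreasing. We assume $r\le\min(m,n)$ and scale so that $1/2\le\|M\|_W\le1$. Given $0<\eta\le1/4$ we put

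$$k=\Big\lceil\frac{3r}{\eta^2}\Big\rceil,\qquad \gamma=\frac1{16(n+1)(r+1)^2m^3},\qquad \Lambda=\frac9{\eta\gamma},\qquad \mu=\frac{\delta}{mn},\qquad N=\frac{mn}{\eta\delta}.$$

## 2 Compressing the Measurements

In this section we replace $M$ by a matrix $M'$ that is generated by recursions of dimension $k$ and defines almost the same problem.

### 2.1 Groups of Tracks

Let $c_1=b_1$, and let the first *group* consist of the tracks that contain row $c_1$. Remove them and repeat. Each group is a run of consecutive columns with a common row $c_g$, its *anchor*. Its tracks start after $c_{g-1}$ and end no later than $c_{g+1}$. The union of the tracks of a group is its *span*. Thus every row lies in at most two spans.

The observed entries of a group above and below its anchor $c$ form its two *halves*. For a row $t\ne c$ of the span, $t^-$ denotes the neighboring row closer to $c$. We will construct matrices $K_t=\begin{pmatrix}T_t\\ \nu_t^T\end{pmatrix}\in\mathbb R^{(k+1)\times k}$ with $\|K_t\|\le1$, and vectors $x_{tj}\in\mathbb R^k$ with $|x_{tj}|\le1$, such that on each track of the group

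$$M'_{cj}=M_{cj},\qquad M'_{tj}=\nu_t^Tx_{tj}\quad(t\ne c),\qquad x_{t^-j}=T_tx_{tj}\quad(t,t^-\ne c). \tag{3}$$

The dependence of $K_t$ on the group is suppressed.

### 2.2 Shrinking Singular Values

**Lemma 1.** *A matrix $M'$ of the form (3) can be computed with at most $2m$ SVDs such that, for all $X,Y$ of rank at most $r$,*

$$\|M-M'\|_W\le2\|Y-M\|_W,\qquad |\langle M-M',X-Y\rangle_W|\le\eta\,\|Y-M\|_W\|X-Y\|_W. \tag{4}$$

*Proof.* We process each half outwards from its anchor. Let $J_t$ be the set of tracks of the group that contain $t$. For any matrix $Z$ put $B_c(Z)=0$ and

$$C_t(Z)=\begin{pmatrix}B_{t^-}(Z)|_{J_t}\\ Z_{t,J_t}\end{pmatrix},\qquad B_t(Z)=K_t^TC_t(Z),\qquad D_t(Z)=(I-K_tK_t^T)^{1/2}C_t(Z).$$

The matrix $K_t$ is chosen from $M$ alone. Write $C_t(M)C_t(M)^T=O\operatorname{diag}(\sigma_i^2)O^T$ with $O$ orthogonal and $\sigma_1\ge\dots\ge\sigma_{k+1}=:d_t\ge0$. Let $K_t$ be $O\operatorname{diag}\big((1-d_t^2/\sigma_i^2)^{1/2}\big)$ without its last column, which is zero. Here $0/0=1$. Then all $k+1$ singular values of $D_t(M)$ equal $d_t$.

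The map $C\mapsto(K_t^TC,(I-K_tK_t^T)^{1/2}C)$ is an isometry. Hence, if track $j$ ends at row $e$ of this half, its entries in the half are mapped isometrically to the $j$th columns of $B_e(Z)$ and of all the $D_t(Z)$. Let $x_{ej}$ be the $j$th column of $B_e(M)$, and define the other $x_{tj}$ and $M'$ by (3). Then $|x_{tj}|\le1$ and

$$\langle x_{tj},B_t(Z)_j\rangle=\langle T_tx_{tj},B_{t^-}(Z)_j\rangle+M'_{tj}Z_{tj}.$$

So $\langle B_e(M)_j,B_e(Z)_j\rangle$ is the sum of $M'_{tj}Z_{tj}$ over the half. Summing over all halves and rows gives

$$\langle M-M',Z\rangle_W=\sum\langle D_t(M),D_t(Z)\rangle,\qquad \sum\|D_t(Z)\|_F^2\le\|Z\|_W^2. \tag{5}$$

Since $D_t(Z)$ is a fixed matrix times a submatrix of $Z$, its rank is at most that of $Z$. Let $d^2=\sum d_t^2$. The Eckart–Young theorem and (5) give

$$(k+1-r)d^2\le\sum\|D_t(M)-D_t(Y)\|_F^2\le\|Y-M\|_W^2 .$$

By (5) and Cauchy–Schwarz, $|\langle M-M',Z\rangle_W|\le\sqrt\rho\,d\,\|Z\|_W$ whenever all $D_t(Z)$ have rank at most $\rho$. We apply this with $Z=M-M'$, $\rho=k+1$, and with $Z=X-Y$, $\rho=2r$. Since $k+1-r\ge2r/\eta^2$, (4) follows. □

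The SVDs are the only irrational operations in our algorithm. If each $K_t$ is replaced, as it is computed, by a rational contraction within $\theta^2$ of it, the singular values of $D_t(M)$ move by $O(\theta)$. Then (4) holds with $\|Y-M\|_W+N^{O(1)}\theta$ in place of $\|Y-M\|_W$. For the $\theta$ chosen in Section 4 this is absorbed by the additive term in (2).

## 3 The Relaxed Problem

Consider tracks $I_j=[j,j+L]$ whose last entry is 1 and whose other entries are 0. For large $\lambda$ the rank one matrix $Y_{tj}=\lambda^{t-j-L}$ fits these data well, but its left factor varies by $\lambda^L$ along each track. To obtain bounded parameters we let the coordinates change from row to row, as in time-varying system theory [19], and we allow a small error in each change.

### 3.1 Systems and Stability

A *system* consists of vectors $u_1,\dots,u_m\in\mathbb R^r$ and invertible $r\times r$ matrices $E_t,F_t$, $1\le t<m$, all of norm at most 3. For an interval $I=[a,b]$ and a sequence $z=(z_t)_{t\in I}$ in $\mathbb R^r$ let

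$$L_Iz=(E_tz_{t+1}-F_tz_t)_{a\le t<b}.$$

We call $z$ an *orbit* if $L_Iz=0$. An orbit extends uniquely to all rows. The *outputs* $(u_t^Tz_t)_{t=1}^m$ of the orbits therefore form a subspace of dimension at most $r$. For $[a,b]\subseteq I_j$ we define the relaxed cost

$$\phi_j(a,b)=\min_z\ \sum_{t=a}^b\Big((M'_{tj}-u_t^Tz_t)^2+\mu|z_t|^2\Big)+\Lambda|L_{[a,b]}z|^2, \tag{6}$$

and write $\phi_j=\phi_j(a_j,b_j)$.

The system is *$\gamma$-stable* on $I$ if $|L_I^T\xi|^2\ge\gamma|\xi|^2$ for all $\xi$. With the convention $\xi_{a-1}=\xi_b=0$ we have

$$(L_I^T\xi)_t=E_{t-1}^T\xi_{t-1}-F_t^T\xi_t .$$

Extending $\xi$ by zero shows that stability passes to subintervals. Stability is a finite form of the shadowing property [20]: approximate orbits lie close to true ones.

**Lemma 2.** *Suppose that a system is $\gamma$-stable on every track. Let column $j$ of $X$ be an output that best fits column $j$ of $M'$ on $I_j$. Then $\operatorname{rank}(X)\le r$ and $\|X-M'\|_W^2\le(1+\eta)\sum_j\phi_j$.*

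*Proof.* Let $z$ attain $\phi_j$ and let $L=L_{I_j}$. The orbit $z'=z-L^T(LL^T)^{-1}Lz$ satisfies $|z-z'|^2\le|Lz|^2/\gamma$. The outputs of $z$ and $z'$ on $I_j$ thus differ by at most $3|Lz|/\sqrt\gamma=\sqrt{\eta\Lambda}\,|Lz|$. The claim follows from $(p+\sqrt\eta\,q)^2\le(1+\eta)(p^2+q^2)$. □

### 3.2 Moving Coordinates

We next show that on a band every candidate solution, however degenerate, comes from a stable system.

**Lemma 3.** *Let $\operatorname{rank}(Y)\le r$ and $\|Y\|_W\le2$. There is a system with $|u_t|^2\le5$ and $\|E_t\|,\|F_t\|\le1$, and there are at most $r$ tracks in each group, called pivots, such that:*

*(i) for each $j$ there is an orbit with $|z_t|\le1$ and $u_t^Tz_t=Y_{tj}$ for all $t\in I_j$;*

*(ii) if $j_0\le j_1$ belong to one group and no pivot $j$ has $j_0<j<j_1$, the system is $8\gamma$-stable on $[a_{j_0},b_{j_1}]$.*

*Proof.* Write $Y_{tj}=y_t^Tv_j$ with $y_t,v_j\in\mathbb R^r$, and choose $\omega>0$ with $\omega|y_t|\le1$ for all $t$. Put

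$$Q_t=\omega^2I+\sum_{j:\,t\in I_j}v_jv_j^T,\qquad R_t=(Q_t+Q_{t+1})^{-1/2},$$

$$u_t=Q_t^{1/2}y_t,\qquad E_t=R_tQ_{t+1}^{1/2},\qquad F_t=R_tQ_t^{1/2}.$$

Then $|u_t|^2\le1+\|Y\|_W^2$ and $E_tE_t^T+F_tF_t^T=I$. The orbit $z_t=Q_t^{-1/2}v_j$ proves (i).

Among the vectors $v_j$ of a group choose a basis of their span with maximal volume, and let its tracks be the pivots. By Cramer's rule every $v_j$ of the group is a combination of the pivots with coefficients in $[-1,1]$.

Let $I=[a,b]=[a_{j_0},b_{j_1}]$ and suppose $|L_I^T\xi|\le1$. Put $p_t=R_t\xi_t$ for $a\le t<b$, and $p_t=0$ for all other $t$. Then $(L_I^T\xi)_t=Q_t^{1/2}(p_{t-1}-p_t)$. Consequently

$$\omega|p_t-p_{t-1}|\le1\ \text{ for all }t,\qquad |v_j^T(p_t-p_{t-1})|\le1\ \text{ for }t\in I_j. \tag{7}$$

In particular $\omega|p_t|\le m$. If $I_j$ is not strictly inside $I$, then $p_{a_j-1}=0$ or $p_{b_j}=0$. In that case (7) gives $|v_j^Tp_t|\le m$ for $a_j-1\le t\le b_j$.

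If $I_j$ is strictly inside $I$, the band property forces $j_0<j<j_1$. So $j$ belongs to the same group as $j_0$, and the pivots of this group fall under the previous case. They all contain the anchor $c$, whence $|v_j^Tp_c|\le rm$. By (7), $|v_j^Tp_t|\le(r+1)m$ for $a_j-1\le t\le b_j$. Therefore

$$|\xi|^2=\sum_tp_t^T(Q_t+Q_{t+1})p_t\le2m(n+1)(r+1)^2m^2=\frac1{8\gamma}.\qquad\square$$

### 3.3 Decoupling the Ends of a Track

Fix any system, a group with anchor $c$, and a track $j$ of the group. For $a\le c\le b$ in $I_j$, minimizing (6) with $z_c=v$ held fixed gives

$$\phi_j(a,b)=\min_v\ g_a(v)+h_b(v).$$

Here $g_a$ collects the terms that involve only rows up to $c$, and $h_b$ collects the rest. Both are non-negative quadratic polynomials, and both increase pointwise when the interval grows. Their quadratic parts $G_a\succeq\mu I$ and $H_b\succeq0$ do not depend on $j$. We define

$$\Psi(a,b)=\operatorname{tr}\big(H_b(G_a+H_b)^{-1}\big)=r-\operatorname{tr}\big(G_a(G_a+H_b)^{-1}\big). \tag{8}$$

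The two expressions show that $0\le\Psi\le r$ and that $\Psi$ is non-decreasing in both $a$ and $b$. In a band, $\Psi(a_j,b_j)$ is therefore monotone along a group, with total variation at most $r$. This variation controls the interaction between the two ends of a track.

**Lemma 4.** *Let $a\le\alpha\le c\le\beta\le b$ lie in $I_j$, and suppose $\Psi(\alpha,b)-\Psi(a,\beta)\le2\eta^2$. Then*

$$\big|\phi_j(a,\beta)+\phi_j(\alpha,b)-\phi_j(\alpha,\beta)-\phi_j(a,b)\big|\le2\eta\,\phi_j(a,b). \tag{9}$$

*Proof.* An affine change of $v$ leaves $\Psi$ unchanged. We may thus assume $g_\alpha+h_\beta=\phi_0+|v|^2$, where $\phi_0=\phi_j(\alpha,\beta)\ge0$. Then $G=G_\alpha$ and $H=H_\beta$ satisfy $G+H=I$. Being non-negative quadratics, the increments can be written

$$g_a-g_\alpha=|y_1-Av|^2,\qquad h_b-h_\beta=|y_2-Bv|^2 .$$

Let $y=(y_1,y_2)$ and $\Sigma=I+\binom AB\binom AB^T$, and let $\Sigma_0$ be the block diagonal part of $\Sigma$. Since $\min_v|v|^2+|y-Zv|^2=y^T(I+ZZ^T)^{-1}y$, we get

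$$\phi_j(a,b)=\phi_0+y^T\Sigma^{-1}y,\qquad \phi_j(a,\beta)+\phi_j(\alpha,b)-\phi_0=\phi_0+y^T\Sigma_0^{-1}y. \tag{10}$$

Put $\bar A=(I+AA^T)^{-1/2}A$ and define $\bar B$ likewise. These are contractions, and $(I+A^TA)^{-1}=I-\bar A^T\bar A$. The two forms of (8) give

$$\Psi(a,\beta)=\operatorname{tr}H-\|\bar AH^{1/2}\|_F^2,\qquad \Psi(\alpha,b)=\operatorname{tr}H+\|\bar BG^{1/2}\|_F^2 .$$

Since $\bar A\bar B^T=\bar AH\bar B^T+\bar AG\bar B^T$, the hypothesis implies

$$\|\bar A\bar B^T\|\le\|\bar AH^{1/2}\|_F+\|\bar BG^{1/2}\|_F\le2\eta .$$

The matrix $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ has identity diagonal blocks and off-diagonal block $\bar A\bar B^T$. Hence $(1-2\eta)\Sigma^{-1}\preceq\Sigma_0^{-1}\preceq(1+2\eta)\Sigma^{-1}$, and (10) gives (9). □

A *class* is a run $j_0,\dots,j_1$ of tracks in one group. Its *hull* is $[a_{j_0},b_{j_1}]$, its *core* is $[\alpha,\beta]=[a_{j_1},b_{j_0}]$, and its *variation* is $\Psi(a_{j_1},b_{j_1})-\Psi(a_{j_0},b_{j_0})$. If the variation is at most $2\eta^2$, then by monotonicity Lemma 4 applies to every track of the class. That is,

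$$\tilde\phi_j:=\phi_j(a_j,\beta)+\phi_j(\alpha,b_j)-\phi_j(\alpha,\beta)\quad\text{satisfies}\quad|\tilde\phi_j-\phi_j|\le2\eta\,\phi_j. \tag{11}$$

No term of $\tilde\phi_j$ involves both $a_j$ and $b_j$.

## 4 Optimization by Shortest Paths

We now minimize $\sum_j\tilde\phi_j$ over stable systems and partitions into classes. All continuous variables are restricted to a grid of spacing $\theta\approx N^{-C}$, for a sufficiently large absolute constant $C$. Exponents written $O(1)$ do not depend on $C$.

### 4.1 Local Descriptions

**Costs.** Fix a group and a row $t>c$ of its span. Consider the terms of (6) on $[c,t]$, except the two that involve only row $c$. Let the data be generated by (3) from a state $x$ at row $t$, and let $q_t(v,z,x)$ be the minimum of these terms subject to $z_c=v$ and $z_t=z$. This is a positive semidefinite quadratic form in $2r+k$ variables, and

$$q_t(v,z,x)=(\nu_t^Tx-u_t^Tz)^2+\mu|z|^2+\min_{z'}\Big(q_{t-1}(v,z',T_tx)+\Lambda|E_{t-1}z-F_{t-1}z'|^2\Big). \tag{12}$$

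Here $q_c=0$, and for $t=c+1$ we set $z'=v$. For $t<c$ the forms are defined by the mirrored recursion. Setting the intermediate variables to zero shows that all forms have norm $N^{O(1)}$. Moreover

$$\phi_j(a,b)=\min_{v,z,z'}\ q_a(v,z,x_{aj})+(M_{cj}-u_c^Tv)^2+\mu|v|^2+q_b(v,z',x_{bj}). \tag{13}$$

The same formula with zero data yields $G_a$ and $H_b$. So $\phi_j(a,b)$ and $\Psi(a,b)$ can be computed from $q_a$, $q_b$ and $u_c$.

Let $\hat q_t$ be obtained by rounding the matrix of the form to the grid, and adding $(2r+k)\theta I$, after every step of the recursion. Each step adds a positive semidefinite form of norm at most $\theta'=2(2r+k)\theta$. Unrolling (12) and using $\|T_t\|\le1$ gives

$$q_t\le\hat q_t\le(1+\theta'/\mu)\,q_t+m\theta'(|v|^2+|x|^2).$$

Let $\hat\phi_j$ and $\hat\Psi$ be computed from the rounded forms. By (13), $\phi_j(a,b)\le\hat\phi_j(a,b)\le(1+2m\theta'/\mu)\phi_j(a,b)+2m\theta'$, and taking $z=0$ in (6) gives $\phi_j(a,b)\le m$. The matrices $G_a$ and $H_b$ change by $N^{O(1)}\theta$, while $G_a\succeq\mu I$. For large $C$ we therefore have

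$$|\hat\phi_j(a,b)-\phi_j(a,b)|\le\frac\delta{3n},\qquad|\hat\Psi(a,b)-\Psi(a,b)|\le\frac{\eta^2}4. \tag{14}$$

**Stability.** A *certificate* for $I=[a,b]$ is a sequence of symmetric grid matrices $P_t$ of norm at most 10 such that

$$|E_{t-1}^T\xi_{t-1}-F_t^T\xi_t|^2-\gamma|\xi_t|^2\ \ge\ \xi_t^TP_t\xi_t-\xi_{t-1}^TP_{t-1}\xi_{t-1} \tag{15}$$

for all $t\in I$ and all $\xi$ with $\xi_{a-1}=\xi_b=0$.

**Lemma 5.** *A system with a certificate for $I$ is $\gamma$-stable on $I$. A system that is $4\gamma$-stable on $I$ has a certificate.*

*Proof.* The first claim follows by summing (15). For the second, put

$$w_t=|E_{t-1}^T\xi_{t-1}-F_t^T\xi_t|^2-2\gamma(|\xi_{t-1}|^2+|\xi_t|^2),$$

so that $\sum_{t\in I}w_t\ge0$. For $a\le t<b$ let $\xi_t^TP_t\xi_t$ be the infimum of $w_a+\dots+w_t$ over $\xi_a,\dots,\xi_{t-1}$, and let all other $P_t$ be zero. Setting the earlier variables to zero bounds the infimum above by $9|\xi_t|^2$. Setting the later ones to zero in $\sum_{s\in I} w_s\ge0$ bounds it below by $-9|\xi_t|^2$.

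By construction, and by $\sum w_s\ge0$ when $t=b$, the right side of (15) is at most $w_t$. The left side exceeds $w_t$ by at least $\gamma(|\xi_{t-1}|^2+|\xi_t|^2)$. Thus (15) survives rounding the $P_t$ to the grid. □

### 4.2 The Graph

We build a layered graph with one layer for each row. A node in layer $t$ specifies grid values of $u_t,E_t,F_t$ as in the definition of a system. For each of the at most two groups whose span contains $t$, it also specifies:

1. A partition of the group into at most $k$ classes, a value for $u_c$, and a form for each end of the hull and the core of every class. We call this the *header*. The variation of each class, computed from the header, must be at most $\eta^2$.
2. The form $\hat q_t$, and one matrix $P_t$ for each class.

All forms are positive semidefinite, lie on the grid, and obey the norm bound $N^{O(1)}$ of the rounded forms above. We keep only the nodes and edges that satisfy the following conditions, each of which involves at most two consecutive layers:

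- The header is constant along the span, and its entries agree with $u_t$ and $\hat q_t$ in the rows to which they refer.
- We have $\hat q_c=0$, and the other $\hat q_t$ obey the rounded recursions.
- The matrices $P_t$ of each class satisfy (15) on its hull.

For each track $j$, with core $[\alpha,\beta]$, we charge $\hat\phi_j(a_j,\beta)-\hat\phi_j(\alpha,\beta)$ to the node in layer $a_j$, and $\hat\phi_j(\alpha,b_j)$ to the node in layer $b_j$. By (13) each charge is determined by its node.

A path through all layers is thus a grid system, together with a partition into classes of computed variation at most $\eta^2$ and a certificate for every hull. By (14) its length is within $\delta$ of $\sum_j\tilde\phi_j$.

**Algorithm.** A node consists of $O(k^3)$ numbers with $N^{O(1)}$ possible values each. The graph is acyclic, so Algorithm 1 takes $N^{O(k^3)}$ operations on numbers of polynomial length.

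> **Data:** $M$, $W$, $r$, $\eta$, $\delta$
> **Result:** $X$ with $\operatorname{rank}(X)\le r$
> 1. Form the groups and compute $M'$ as in Lemma 1.
> 2. Build the layered graph and find a shortest path.
> 3. Compute a basis for the outputs of the system on this path.
> 4. Fit each column of $M'$ on its track by linear least squares.

**Algorithm 1:** Fixed rank approximation on a band.

### 4.3 Proof of Theorem 1

Let $\ell$ be the length of the shortest path. By (14) its classes have true variation at most $2\eta^2$. By Lemma 5 its system is $\gamma$-stable on every track. Lemma 2 and (11) give

$$\|X-M'\|_W^2\le\frac{1+\eta}{1-2\eta}\,(\ell+\delta). \tag{16}$$

To bound $\ell$, let $Y$ have rank at most $r$ and put $e=\|Y-M\|_W$. Since the zero matrix is feasible, it suffices to consider $e\le1$, so that $\|Y\|_W\le2$. Round the system of Lemma 3 to the grid. A rounded matrix can be made invertible by adding $i\theta I$ for some $i\in\{0,\dots,r\}$.

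All parameters move by $O(r\theta)$. The result is therefore a system that is $4\gamma$-stable on the intervals of Lemma 3(ii). Inserting the sequences of Lemma 3(i) into (6) gives

$$\sum_j\phi_j\le\|Y-M'\|_W^2+\mu mn+N^{O(1)}\theta\le\|Y-M'\|_W^2+2\delta .$$

In each group, start a new class at every pivot, and whenever $\lfloor2\Psi(a_j,b_j)/\eta^2\rfloor$ increases for the rounded system. This gives at most $2r/\eta^2+r+1\le k$ classes, each of variation at most $\eta^2/2$. By (14) and Lemma 5 we obtain a path. Hence, by (11),

$$\ell\le(1+2\eta)\big(\|Y-M'\|_W^2+2\delta\big)+\delta. \tag{17}$$

Lemma 1 gives $\|Y-M'\|_W\le3e$. From (16) and (17) we get

$$\|X-M'\|_W^2-\|Y-M'\|_W^2\le O(\eta e^2+\delta),$$

and in particular $\|X-Y\|_W=O(e+\sqrt\delta)$. Using (4) once more,

$$\|X-M\|_W^2-e^2=\|X-M'\|_W^2-\|Y-M'\|_W^2-2\langle M-M',X-Y\rangle_W\le O(\eta e^2+\delta).$$

Let $e^2$ tend to opt. Choosing $\eta$ as a small constant multiple of $\varepsilon$, and rescaling $\delta$, proves (2). □

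## 5 Hardness for Nested Tracks and Unbounded Rank

In this section we prove Theorem 2. Both reductions start from positive one-in-three satisfiability [21], which we write as follows. Given a binary matrix $B$ with $d$ columns and three ones in each row, decide whether there is an $x\in\{1,2\}^d$ with $Bx=4\cdot\mathbf 1$. A real vector that satisfies

$$x_i(3-x_i)=2\quad(1\le i\le d),\qquad Bx=4\cdot\mathbf 1 \tag{18}$$

up to a small absolute constant in each equation rounds to a solution.

We construct instances with an integer parameter $\lambda$ that does not affect $m$ and $n$. If (18) is solvable, some $X$ of rank at most $r$ fits every observed entry within 4. Conversely, if some such $X$ fits every observed entry within $\Gamma=\lceil(16mn)^\kappa\rceil$, and $\lambda$ is a large enough fixed power of $\Gamma$, then (18) is solvable. These two facts give the theorem.

We write $X[S,T]$ for the submatrix with rows $S$ and columns $T$. If it is invertible, *eliminating* it means subtracting $X[\cdot,T]X[S,T]^{-1}X[S,\cdot]$, which lowers the rank by $|S|$. In particular, if $\operatorname{rank}(X)\le|S|$, then

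$$X[S',T']=X[S',T]\,X[S,T]^{-1}X[S,T']. \tag{19}$$

### 5.1 Nested Tracks

Let $r=3$. The idea is to store the variables in entries that are observed as zero, and to relate them through entries of size $\lambda$ and $\lambda^2$.

**Gates.** The equations (18) can be checked by a program of polynomial length $K$ on $d+2$ registers in a line. Initially $d$ of them hold $x$, and two are scratch registers. Each step applies one gate $(x,y)\mapsto(x',y')$ to two adjacent registers and keeps the others. With $A(p,q)=\begin{pmatrix}p&q\\0&1\end{pmatrix}$ and $D(p)=\operatorname{diag}(1,p)$, every gate is an identity $P_2(y)P_1(x)=P_2'(y')P_1'(x')$:

| Gate | Effect | Identity |
|---|---|---|
| swap | $(y,x)$ | $D(y)\,A(x,0)=A(y',0)\,D(x')$ |
| copy | $(x,x)$ | $I\cdot A(x,x)=A(1,y')\,A(x',0)$ |
| add | $(x,x+y)$ | $A(1,y)\,A(x,x)=A(1,y')\,A(x',0)$ |
| test | $x(3-y)=2$ | $A(3-y,0)\,A(x,0)=I\cdot A(2,0)$ |
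| test | $y=4$ | $A(1,y)\cdot I=A(1,4)\cdot I$ |

The program copies each $x_i$ to both scratch registers and tests them. It then accumulates each entry of $Bx$ in a scratch register and tests it. Tests act only on scratch registers and leave their outputs free. Keeping a register is the one-factor gate $P_1(x)=P_1'(x')$, with $P_1=P_1'=A(\cdot,0)$.

Every factor has the form $P(x)=C+x\alpha\beta^T$, where $C$ and $\beta$ are integer and $\alpha$ is a coordinate vector. In a successful run, with all free values set to 1, the registers stay in $[1,4]$ and all factors are invertible.

**Rows.** Every factor in every step gets a *cell* of five rows: two rows $e$, two rows $h$ and one row $f$. Input cells are ordered $e,h,f$, and output cells are ordered $f,h,e$. A step consists of the input cells of registers $1,\dots,d+2$, then a single row $g$, then the output cells in reverse order. We put two rows $g'$ between consecutive steps, and also before the first step and after the last. The cells of one register on the two sides of a $g'$ form a *wire*. The first and last wires have one cell.

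**Columns.** Each track is the smallest interval containing the rows mentioned for it. Unspecified observed entries are zero.

1. Each $g$ has a guard column with $\lambda$ in $g$, covering all cells of its step. Each $g'$ has a pair of guard columns with $\lambda I$ in $g'$, covering all its wires.
2. Each wire has two columns containing $g'$. Column $v$ has $\lambda$ in the rows $f$ of the wire. Column $v'$ has $\lambda\alpha$ in the rows $h$, with the vector $\alpha$ of the respective cell.
3. A gate with cells $1,2,1',2'$, where $1$ and $1'$ are farther from $g$, has four pairs of columns containing $g$. The pair $w_0$ has $\lambda I$ in $e_1$ and $e_1'$. Likewise $w_1$ has $\lambda I$ in $h_1,e_2$, the pair $w_1'$ in $h_1',e_2'$, and $w_2$ in $h_2,h_2'$. A one-factor gate has only $w_0$ and a pair $w_2$ with $\lambda I$ in $h_1,h_1'$.
4. Each cell has a pair $z$ with $\lambda^2I$ in $e$, $\lambda C$ in $h$ and $-\lambda^2\beta^T$ in $f$.

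For a given cell, $w$ denotes the pair with $\lambda I$ in its rows $e$. Both $w$ and $v$ cover the whole cell.

**From a solution to a matrix.** We define $X=UV$ with inner space $\mathbb R^2\oplus\mathbb R$, and identify a column with its column of $V$. Unspecified components are zero. Give each gate a scale $\tau>0$ and set the $\mathbb R^2$ components

$$U_{e_1}=\lambda\tau I,\qquad U_{h_1}=U_{e_2}=\tau P_1,\qquad U_{h_2}=\tau P_2P_1/\lambda,$$

and likewise for the output cells. Let each pair of type 3 be $\lambda$ times the inverse of the blocks of $U$ in which it must equal $\lambda I$. The gate identity makes this consistent for $w_2$.

Give each wire, with register value $x$, a scale $\tau'>0$. Set the scalar components $U_f=\lambda\tau'$, $U_h=\tau'x\alpha$, $v=1/\tau'$ and $v'=\lambda/(\tau'x)$. Finally let $z=\lambda(w-v\beta^T)$.

All specified entries of types 2–4 are now matched exactly. Within one gate or wire, the other nonzero observed blocks are $P(x)$, $x\alpha$ and $P_2P_1/\lambda$, whose entries have modulus at most 4. Apart from these, a track of type 2 or 3 meets only its row $g'$ or $g$, and cells that are closer to that row. Its entries in those cells become arbitrarily small if the scales decrease fast enough towards $g'$ and $g$.

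Lastly give $g'$ the $\mathbb R^2$ component $\lambda\Omega I$ and $g$ the scalar component $\lambda\Omega$. Give their guards the components $I/\Omega$ and $1/\Omega$. The other tracks through these rows lie in the complementary summand. For large $\Omega$, all errors are therefore at most 4.

**From a matrix to a solution.** Suppose that $\operatorname{rank}(X)\le3$ and all errors are at most $\Gamma$. Eliminating the guard block of a $g'$ leaves rank at most one, and changes the entries of $v,v'$ on its wires by $O(\Gamma^2/\lambda)$. On the rows $h$ of a wire, the new column $v$ is then $x/\lambda$ times the new column $v'$, for some $x=O(\Gamma)$. We call $x$ the value of the wire. In each of its cells,

$$X[h,v]=x\alpha+O(\Gamma^2/\lambda).$$

In a cell, apply (19) with $S=(e,f)$, $T=(w,v)$, $S'=h$ and $T'=z$. Since $X[S,T]=\lambda I+O(\Gamma)$, we obtain $\lambda C=\lambda\big(X[h,w]-X[h,v]\beta^T\big)+O(\Gamma^2)$. Hence

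$$X[h,w]=P(x)+O(\Gamma^2/\lambda). \tag{20}$$

Now let $X'$ be obtained from $X$ by eliminating the guard entry of a row $g$. It has rank at most two. On the cells and type 3 columns of that step it differs from $X$ by $O(\Gamma^2/\lambda)$. By (19) with $(S,T)=(h_1,w_1)$, and by (20),

$$\lambda X'[h_2,w_0]=P_2P_1+O(\Gamma^3/\lambda).$$

In the same way $\lambda X'[h_2',w_0]=P_2'P_1'+O(\Gamma^3/\lambda)$. Taking $(S,T)=(h_2,w_2)$ gives $X'[h_2',w_0]=(I+O(\Gamma/\lambda))X'[h_2,w_0]$. For a one-factor gate we use $(S,T)=(h_1,w_2)$ and (20) directly.

Thus the wire values satisfy every gate identity up to $O(\Gamma^3/\lambda)$. Since a scratch register sums at most three variables, the accumulated errors are $O(K\Gamma^3/\lambda)$. The tests then show that the initial values satisfy (18) up to $O(K\Gamma^4/\lambda)$. This proves (a) for $r=3$.

For $r>3$, replace every factor $P$ by $P\oplus I_{r-3}$, and every pair of rows or columns by $r-1$ of them. The argument is unchanged. □

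### 5.2 Unbounded Rank

Let $r=2d$ and $\Delta=\operatorname{diag}(1,\dots,d)$. For an invertible $r\times r$ matrix $T$ consider the five equations $H_lTG_l=C_l$, $2\le l\le6$, given by

$$(I\ \,0)\,T\tbinom0I=0,\qquad(0\ \,I)\,T\tbinom I0=0,\qquad(I\ \,I)\,T\tbinom II=3I,$$

$$(I\ \,\Delta)\,T\tbinom\Delta I=3\Delta,\qquad(B\ \,0)\,T\tbinom{\mathbf 1}0=4\cdot\mathbf 1,$$

together with the equation $H_2'T^{-1}G_2'=C_2'$ given by $(2I\ \,2I)\,T^{-1}\binom II=3I$. The first three say that $T=\operatorname{diag}(S,3I-S)$. The fourth says that $S$ commutes with $\Delta$, so $S=\operatorname{diag}(x)$. The last two are then equivalent to (18).

Put $H_1=G_1=H_1'=G_1'=I$ and $C_1=C_1'=0$. Let $\omega_1=1$, and $\omega_l=\lambda$ for $l>1$.

**The instance.** The row blocks are $R,h_2',h_1',h_1,\dots,h_6,R'$, in this order. The column block $y_0$ is observed from $R$ to $h_1'$, and $y_l$ from $R$ to $h_l$ for $1\le l\le6$. The block $y_0'$ is observed from $h_1$ to $R'$, and $y_l'$ from $h_l'$ to $R'$ for $l=1,2$. Each of these ten tracks contains the first or the last row, so they form a band. For $l\ge1$ consider the factors

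$$U_R=\lambda^{14}I,\qquad U_{h_l'}=\lambda^{2l}H_l',\qquad U_{h_l}=\lambda^{2l}H_lT,\qquad U_{R'}=\lambda^{14}T,$$

$$V_{y_0}=I,\qquad V_{y_l}=\omega_l\lambda^{-2l}G_l,\qquad V_{y_0'}=T^{-1},\qquad V_{y_l'}=\omega_l\lambda^{-2l}T^{-1}G_l' .$$

The only observed blocks of $UV$ that depend on $T$ are $[h_i,y_l]$ and $[h_i',y_l']$ with $i\le l$. For $i=l$ let $M$ equal $\omega_lC_l$ and $\omega_lC_l'$ there, and for $i<l$ let it be zero. Elsewhere let $M$ be $UV$ rounded to integers.

If (18) has a solution, the corresponding $T$ gives errors of at most 2. Indeed, $T$ and $T^{-1}$ have entries of at most 2, and the blocks with $i<l$ carry a factor of at most $1/\lambda$.

**From a matrix to a solution.** Let $X=UV$ have inner dimension $r$ and errors at most $\Gamma$. Write $\approx$ for equality up to $\Gamma^{O(1)}/\lambda$. The blocks $X[R,y_0]$ and $X[R',y_0']$ are invertible. We may therefore normalize $U_R=\lambda^{14}I$ and define the invertible matrix $T=\lambda^{-14}U_{R'}$.

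The columns $y_0'$ give $U_{h_l}=\lambda^{2l}\tilde H_lT$ with $\tilde H_l\approx H_l$. The rows $R$ give $V_{y_l}=\omega_l\lambda^{-2l}\tilde G_l$ with $\tilde G_l\approx G_l$. Thus

$$X[h_l,y_l]=\omega_l\tilde H_lT\tilde G_l .$$

For $l=1$ this shows $\|T\|\le\Gamma^{O(1)}$. For $l>1$ it then shows $H_lTG_l\approx C_l$. Symmetrically, $\|T^{-1}\|\le\Gamma^{O(1)}$ and $H_2'T^{-1}G_2'\approx C_2'$.

The diagonal entries of $\Delta$ differ by at least one. The first four equations therefore give $T\approx T_0=\operatorname{diag}(S,3I-S)$ with $S=\operatorname{diag}(x)$. By the bound on $T^{-1}$, the matrix $T_0$ is invertible and $T_0^{-1}\approx T^{-1}$. The last two equations now read $Bx\approx4\cdot\mathbf 1$ and $6/(x_i(3-x_i))\approx3$. So $x$ rounds to a solution of (18), which proves (b). □
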